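# OUTPUT STABILIZATION IMPLIES INPUT-TO-OUTPUT STABILIZATION FOR CONTROL-AFFINE RETARDED SYSTEMS, IF THE FEEDBACK MAY REMEMBER SLIGHTLY LONGER

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider uncertain autonomous control-affine retarded systems with no input delay, with data that are Lipschitz on bounded sets, and with an output in a normed linear space. Suppose that a feedback of the same regularity makes the system robustly forward complete and uniformly globally asymptotically output stable. The state may be unbounded. We prove that a time-invariant feedback which reads a longer history, by any positive amount, achieves uniform Input-to-Output Stability with respect to actuator errors, including forward completeness. The gain can be prescribed above any positive threshold.

The additional memory is necessary in general. For every delay $r\ge0$ we give an output stable, uncertain polynomial plant in dimension three with the following property. Under every continuous time-invariant or periodic feedback with memory $r$ that retains output convergence, each nonzero constant actuator error causes finite escape. Without additional memory, the stability estimate can still be achieved up to an arbitrarily small offset.

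## 1. Introduction

Input-to-State Stability (ISS) entered control theory through a theorem on feedback design. Sontag proved in [15] that a smooth global stabilizer of a control-affine ordinary differential equation can always be modified so that the closed loop is ISS with respect to actuator errors. The affine structure cannot be omitted [16], and the gain can be assigned [14]. The theory was later extended to outputs, under the name Input-to-Output Stability (IOS) [17,18], and to Retarded Functional Differential Equations (RFDEs), for which see the survey [3]. Karafyllis, Pepe and Jiang [7] combined the two extensions. They characterized output stability and IOS of uncertain RFDEs by Lyapunov functionals, allowing outputs that depend on the whole history.

In this work we determine what becomes of Sontag's theorem in that setting. The plant is

$$\begin{aligned}\dot x(t)&=f(T_r(t)x,d(t))+g(T_r(t)x)\,(u(t)+v(t)),\\ Y(t)&=H(T_r(t)x).\end{aligned}\tag{1.1}$$

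Here $x(t)\in\mathbb R^n$, $T_r(t)x$ is the history of length $r\ge0$, $d$ is an unmeasured time-varying uncertainty, $u(t)\in\mathbb R^m$ is the control and $v$ is the actuator error. The data are Lipschitz on bounded sets. Given a feedback that stabilizes the output when $v=0$, we seek one that achieves IOS from $v$.

There are two obstacles. The first is regularity. Sontag's damping term is built from the gradient of a Lyapunov function, while the converse theorems of [7] provide only Lipschitz functionals. The redesigns for delay systems of Pepe [12] and of Pepe and Ito [13] start from a functional that is assumed to have additional differentiability, such as invariant differentiability [8].

The second obstacle is particular to outputs, and it is present even without delays. Smooth Lyapunov functions for output stability of ordinary differential equations exist [18,19], and damping gives an output estimate for as long as the solution exists. However, the state need not be bounded, and the damping or the error may drive it to infinity in finite time. Forward completeness has a Lyapunov function of its own [1], but the two functions can call for controls of opposite signs.

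The same difficulty is visible in [7]. There, forward completeness is a separate assumption, or is encoded by a time-dependent weight on the state, or follows from hypothesis (S8) that the output bounds the state. None of these gives a time-invariant design when the state diverges.

Our main observation is that robust forward completeness is itself an output stability property, for an output with memory. This output measures by how much the present state exceeds the bound predicted from a slightly earlier history. The results are as follows.

- Robust forward completeness and uniform output stability are characterized together by one time-invariant functional. It is defined on a slightly longer history, and its derivative has an upper bound that is affine in the velocity (Section 3).
- If a feedback with memory $s\ge r$ stabilizes the output, uniformly and with robust forward completeness, then for every $h>0$ a time-invariant feedback with memory $s+h$ achieves uniform IOS. If the output bounds the state, memory $s$ suffices (Section 4).
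- For every $r\ge0$, this statement fails in general with $s=r$ and $h=0$, even if continuous periodic feedback is allowed. With $h=0$ one can always obtain the estimate up to an arbitrarily small offset (Section 5).

Thus Sontag's theorem is false for outputs within the class of autonomous ordinary differential equations with static feedback, and it becomes true within the class of retarded systems.

Several ingredients are borrowed. Functional outputs and the Yoshizawa-type series in Lemma 3.3 come from [7]. Perturbing a system before mollifying its Lyapunov function is a standard method in finite dimensions [4,19]. The reduction to regular initial data follows [11,7], and the growth functional in Theorem 5.2 is of the kind constructed in [1,10]. Deliberate delays in feedback have been used for other purposes, for example in [5]. Recent sufficient conditions for output stability and converse theorems for ISS can be found in [6] and [2], respectively.

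Section 6 contains concluding remarks. The proofs of Proposition 2.5 and of the main results of Sections 3 and 4 are in the Appendix.

**Notations**

* $|\cdot|$ is the Euclidean norm, $^\top$ denotes transposition, $\mathbb R^+=[0,\infty)$ and $[y]_+=\max\{y,0\}$. The output space $\mathcal Y$ has norm $\|\cdot\|_{\mathcal Y}$.
* For $s\ge0$, $C_s=C^0([-s,0];\mathbb R^n)$, with the maximum norm $\|\cdot\|_s$. In particular $C_0=\mathbb R^n$. The closed ball of radius $R$ about $0$ is $B_R$. A map on $C_r$ is also regarded as a map on $C_s$, $s\ge r$, by restricting its argument.
* $T_s(t)x\in C_s$ is the function $\theta\mapsto x(t+\theta)$. We write $x_t$ when $s$ is clear.
* "LB" means Lipschitz on bounded sets.
* For a non-empty set $D\subseteq\mathbb R^l$, $M_D$ is the set of measurable, locally essentially bounded maps $\mathbb R^+\to D$. The error $v$ belongs to $M_{\mathbb R^m}$, and $\|v\|_{[0,t]}$ is its essential supremum norm on $[0,t]$.
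* $K_\infty$ and $KL$ are the usual classes of comparison functions.

## 2. Main Assumptions and Preliminaries

System (1.1), with $d\in M_D$, is studied under the following hypotheses. The set $D$ need not be compact.

**(A1)** The map $f:C_r\times D\to\mathbb R^n$ is continuous and is LB in its first argument, uniformly in $d\in D$. Moreover, $f(0,d)=0$ for all $d\in D$.

**(A2)** The maps $g:C_r\to\mathbb R^{n\times m}$ and $H:C_r\to\mathcal Y$ are LB, and $H(0)=0$.

The next hypothesis, a weak form of (S8) in [7], is assumed only where it is named.

**(A3)** There are $a\in K_\infty$ and $R_0\ge0$ such that $|\phi(0)|\le a(\|H(\phi)\|_{\mathcal Y})+R_0$ for all $\phi\in C_r$.

A *feedback with memory* $s\ge r$ is an LB map $k:C_s\to\mathbb R^m$ with $k(0)=0$. The law $u(t)=k(T_s(t)x)$ gives a system on $C_s$ of the form

$$\dot x(t)=F(x_t,d(t))+g(x_t)v(t),\qquad Y(t)=H(x_t),\tag{2.1}$$

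where $F=f+gk$ satisfies (A1) on $C_s$. The unforced system is

$$\dot x(t)=F(x_t,d(t)),\qquad Y(t)=H(x_t).\tag{2.2}$$

Each initial state $x_0\in C_s$ gives a unique solution, which can be continued as long as it is bounded. We use the following notions from [7], in their autonomous form.

**Definition 2.1:** *System (2.1) is **Robustly Forward Complete (RFC) from $v$** if, for each $R>0$, the solutions with $\|x_0\|_s\le R$, $|v|\le R$ and $d\in M_D$ exist on $[0,R]$ and have a common bound there. It satisfies the **Uniform IOS (UIOS)** property with gain $\gamma\in K_\infty$ if it is RFC from $v$ and there is $\sigma\in KL$ such that all solutions satisfy*

$$\|Y(t)\|_{\mathcal Y}\le\max\{\sigma(\|x_0\|_s,t),\ \gamma(\|v\|_{[0,t]})\},\qquad t\ge0.\tag{2.3}$$

*If these requirements hold for $v=0$, system (2.2) is called **RFC** and **Uniformly Robustly Globally Asymptotically Output Stable (URGAOS)**, respectively.*

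These properties do not change when the system is regarded on a longer history. For RFDEs, RFC is strictly stronger than global existence of all solutions [9].

The next definition describes the regularity that a damping design needs.

**Definition 2.2:** *A **path** for (2.2) consists of a Lipschitz function $x:[-s,T]\to\mathbb R^n$, $T>0$, and a signal $d\in M_D$. Its **defect** is $e(t)=\dot x(t)-F(x_t,d(t))$. For LB maps $U,\ell:C_s\to\mathbb R$ and $p:C_s\to\mathbb R^n$, we write*

$$\dot U\le\ell+p^\top e\tag{2.4}$$

*if every path satisfies $\frac{d}{dt}U(x_t)\le\ell(x_t)+p(x_t)^\top e(t)$ for almost all $t\in[0,T]$.*

Along a path, $t\mapsto U(x_t)$ is Lipschitz, so the ordinary chain rule applies. A Lipschitz Lyapunov functional gives only a term $L|e|$ in place of $p^\top e$, and no control can make that term negative.

Solutions of (2.1) with Lipschitz initial data are paths on compact intervals of existence. It is enough to consider these solutions.

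**Lemma 2.3:** *Suppose that the bounds required for RFC from $v$ hold for Lipschitz initial data. Then they hold for all initial data. If in addition (2.3) holds for Lipschitz initial data, it holds for all initial data. The same is true with a constant included in the maximum in (2.3), and with $v$ restricted to be zero.*

**Proof:** Approximate $x_0$ by its piecewise linear interpolants, whose norms do not exceed $\|x_0\|_s$. For fixed $d$ and $v$, the corresponding solutions have a common bound on each compact interval. By Gronwall's inequality they converge uniformly there, and the limit is the solution starting from $x_0$. The estimates pass to the limit. ◁

**Remark 2.4:** Let $s>0$. By a similar approximation, the integrated form of (2.4) remains valid when the initial segment is merely continuous. Taking $x(t)=\phi(0)+tw$ for $t\geq0$ and a constant $d$ gives

$$U^0(\phi;w)\le\ell(\phi)+p(\phi)^\top(w-F(\phi,d))$$

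for all $\phi$, $w$ and $d$, where $U^0$ is the derivative used in [7].

Every Lipschitz dissipation inequality can be brought into the form (2.4) with an arbitrarily small loss.

**Proposition 2.5:** *Let $V,\ell:C_s\to\mathbb R$ be LB. Suppose that every solution of (2.2) satisfies*

$$V(x_t)-V(x_0)\le\int_0^t\ell(x_\tau)\,d\tau\tag{2.5}$$

*on its interval of existence. Then for each $\delta>0$ there are LB maps $U$ and $p$ on $C_s$ such that*

$$V\le U\le V+\delta,\qquad \dot U\le\ell+\delta+p^\top e.\tag{2.6}$$

## 3. One Functional for Forward Completeness and Output Stability

Let $h>0$, and let $\kappa:\mathbb R^+\to\mathbb R^+$ be non-decreasing and locally Lipschitz. Define the *growth output* $G:C_{s+h}\to\mathbb R^+$ by

$$G(\phi)=\Big[\,|\phi(0)|-\kappa\Big(\max_{-s-h\le\theta\le-h}|\phi(\theta)|\Big)\Big]_+ .\tag{3.1}$$

This functional is LB and $G(0)=0$. Its sublevel sets are unbounded, but a solution that stays in one of them cannot escape in finite time.

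**Lemma 3.1:** *Let $h>0$.*

**(i)** *If (2.2) is RFC, then $\kappa$ can be chosen so that $G(T_{s+h}(t)x)=0$ for all solutions and all $t\ge h$.*

**(ii)** *Let $x$ be continuous on $[-s-h,t^*)$, with $\|T_{s+h}(0)x\|_{s+h}\le R$ and $G(T_{s+h}(t)x)\le c$ on $[0,t^*)$. Set $M_0=R$ and $M_{j+1}=\max\{M_j,\kappa(M_j)+c\}$. Then $|x(t)|\le M_j$ whenever $t\le jh$ and $t<t^*$.*

**Proof:** (i) By RFC, choose $\kappa$ so that $|x(h)|\le\kappa(\|T_s(0)x\|_s)$ for all solutions. Since the system is autonomous, $|x(t)|\le\kappa(\|T_s(t-h)x\|_s)$ for all $t\ge h$.

(ii) If $0\le t\le(j+1)h$, the maximum in (3.1) involves only values of $x$ at times up to $jh$. The claim follows by induction on $j$. ◁

In the following characterization, forward completeness is a consequence of the Lyapunov conditions.

**Theorem 3.2:** *Consider (2.2) on $C_s$, $s\ge0$, with $F$ as in (A1) and $H$ as in (A2). The following statements are equivalent.*

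**(a)** *System (2.2) is URGAOS.*

**(b)** *For every $h>0$ there are a growth output $G$ of the form (3.1), functions $a_1,a_2\in K_\infty$, and LB maps $U:C_{s+h}\to\mathbb R^+$ and $p:C_{s+h}\to\mathbb R^n$ with $p(0)=0$, such that*

$$a_1\big(\|H(\phi)\|_{\mathcal Y}+G(\phi)\big)\le U(\phi)\le a_2(\|\phi\|_{s+h})\quad\text{for all }\phi\in C_{s+h},\tag{3.2}$$

$$\dot U\le-2U+p^\top e.\tag{3.3}$$

**(c)** *The conclusion of (b) holds for some $h>0$.*

*Moreover, under (A3), statement (a) is equivalent to the conclusion of (b) with $h=0$ and $G$ replaced by zero.*

The construction is contained in the following lemma, which is used again in Section 5.

**Lemma 3.3:** *Let (2.2) be RFC on $C_s$, and let $J:C_s\to\mathbb R^+$ be LB with $J(0)=0$. Suppose that $J(x_t)\to0$ as $t\to\infty$, uniformly for $d\in M_D$ and for $x_0$ in each bounded set. Then there are $a_1,a_2\in K_\infty$ and LB maps $U$ and $p$ on $C_s$, with $p(0)=0$, that satisfy (3.3) and*

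$$a_1(J(\phi))\le U(\phi)\le a_2(\|\phi\|_s)\quad\text{for all }\phi\in C_s.$$

## 4. Input-to-Output Stabilization

Inequality (3.3) holds for every defect. A single damping term therefore controls both the output and the growth of the state, which leads to the main result.

**Theorem 4.1:** *For system (1.1) under (A1) and (A2), the following statements are equivalent.*

**(a)** *There is a feedback $k_0$, with some finite memory, for which the closed loop with $v=0$ is URGAOS.*

**(b)** *There is a feedback $k$, with some finite memory, for which the closed loop satisfies the UIOS property from $v$.*

**(c)** *For every $\varepsilon>0$ and $\bar\gamma\in K_\infty$, statement (b) holds with a gain satisfying $\gamma(y)\le\max\{\varepsilon,\bar\gamma(y)\}$ for all $y\ge0$.*

*Moreover, suppose that $k_0$ in (a) has memory $s$. Then:*

**i)** *For every $h>0$, the feedback in (b) and (c) can be chosen with memory $s+h$, in the form*

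$$k(\phi)=k_0(\phi)-\lambda(U(\phi))\,g(\phi)^\top p(\phi).\tag{4.1}$$

*Here $U$ and $p$ are given by Theorem 3.2 for $F=f+gk_0$, and $\lambda$ is positive, non-decreasing and locally Lipschitz.*

**ii)** *Under (A3), it can be chosen with memory $s$.*

For the identity output we obtain Sontag's theorem for RFDEs, with no assumption on a Lyapunov functional.

**Corollary 4.2:** *Assume (A1) and (A2) with $H(\phi)=\phi\in C_r$. If a feedback with memory $r$ makes the origin uniformly robustly globally asymptotically stable for $v=0$, then some feedback with memory $r$ makes (1.1) uniformly ISS from $v$.*

**Remark 4.3:** The threshold $\varepsilon$ in (c) cannot be removed for LB feedback. Consider $\dot x=u+v$ and $Y=x$, with $x_0=0$ and a small constant $v>0$. Estimate (2.3) gives $|u|\le L\gamma(v)$, where $L$ is a Lipschitz constant of $k$ near zero. Since $x$ is bounded, we must have $v\le L\gamma(v)$.

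In the next example the plant has no delay and no uncertainty. Memoryless feedback fails, and a feedback of the form (4.1) can be written down explicitly.

**Example 4.4:** Consider

$$\dot x_1=-\big(1+x_2^2(u+v)\big)x_1,\qquad \dot x_2=\big(1+x_2^2(u+v)\big)x_2,\qquad Y=x_1.\tag{4.2}$$

For $u=v=0$ the system is linear and $Y(t)=e^{-t}Y(0)$.

Let $k$ be any feedback with memory $0$ such that, for $v=0$, the solution starting from $(1,1)$ is global and satisfies $Y(t)\to0$. The product $x_1x_2$ is constant, so $x_2(t)\to+\infty$. On the curve $x_1x_2=1$, the variable $x_2$ obeys a scalar autonomous equation. Hence $1+x_2^2k(1/x_2,x_2)>0$ for all $x_2\ge1$. With a constant error $v>0$, the solution starting from $(1,1)$ then satisfies $\dot x_2\ge vx_2^3$ and escapes in finite time.

Now fix $h>0$ and $\lambda>0$. Put $\Delta(t,\tau)=x_2(t)-e^{t-\tau}x_2(\tau)$ and

$$U=\frac12x_1^2(t)+\frac12\int_{t-h}^te^{-4(t-\tau)}\Delta^2(t,\tau)\,d\tau,$$

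$$b=-x_1^2(t)x_2^2(t)+x_2^3(t)\int_{t-h}^te^{-4(t-\tau)}\Delta(t,\tau)\,d\tau .$$

Since $\Delta(t,t)=0$ and $\partial_t\Delta=\Delta+x_2^3(u+v)$, we have $\dot U\le-2U+b(u+v)$. The feedback $u=-\lambda b$ has memory $h$ and gives $\dot U\le-2U+v^2/(4\lambda)$. Initially $U\le2\|x_0\|_h^2$, so

$$|Y(t)|\le2e^{-t}\|x_0\|_h+\frac{1}{2\sqrt\lambda}\|v\|_{[0,t]}.$$

Furthermore, some $\tau\in[t-h,t-h/2]$ satisfies $\Delta^2(t,\tau)\le4e^{4h}U/h$. Therefore

$$|x_2(t)|\le e^h\max_{[t-h,\,t-h/2]}|x_2|+2e^{2h}\sqrt{U/h},$$

and induction in steps of length $h/2$ proves RFC from $v$. Any positive memory thus gives exponential IOS with an arbitrarily small linear gain. ◁

## 5. Feedback Without Additional Memory

Example 4.4 might suggest that any positive memory is enough, so that a plant with delay $r>0$ never requires a longer one. This is not so. For $r\ge0$, consider

$$\begin{aligned}\dot x_1&=0,\\ \dot x_2&=-x_2+x_1(1+x_3^2)(u+v),\\ \dot x_3&=d_1x_1+c_r\,d_2\,x_3(t-r)+(1+x_3^2)(u+v),\\ Y&=x_2,\end{aligned}\tag{5.1}$$

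where $D=[-1,1]^2$, $c_r=2/r$ for $r>0$, and $c_0=0$. For $u=v=0$ the system is linear in the state, with bounded coefficients, and $Y(t)=e^{-t}Y(0)$. It is therefore URGAOS. By Theorem 4.1, UIOS can be achieved with any memory greater than $r$.

**Theorem 5.1:** *Let $r\ge0$, and let $k:\mathbb R^+\times C_r\to\mathbb R$ be continuous and periodic in its first argument (possibly independent of it). Apply $u=k(t,T_r(t)x)$ to (5.1). Suppose that for $v=0$, every $x_0\in C_r$ and every $d\in M_D$, each noncontinuable solution starting at time $0$ is global and satisfies $Y(t)\to0$. Then, for every constant $v\ne0$, the solution with $x_0=0$ and $d=0$ is $(0,0,\tan(vt))$, and it escapes in finite time.*

**Proof:** We show that $k(t,(0,0,\psi))=0$ for all $t$ and all continuous $\psi:[-r,0]\to\mathbb R$. The conclusion follows from this, because $x_1$ and $x_2$ vanish along any solution with $x_0=0$.

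Let $v=0$, fix a constant $a>0$, and consider solutions starting from the constant history $(a,0,0)$. The variable $z=x_3-x_2/a$ satisfies

$$\dot z=a\,d_1+c_r\,d_2\,x_3(t-r)+x_2/a .$$

*Step 1: the uncertainty can reset the state.* Take a solution on a compact interval and continue it with $d=(-\tanh z,0)$. Peano's theorem allows this. The continuation solves the closed loop for the signal $d$ that it generates. If its maximal interval were finite, we could extend $d$ by zero, and the hypothesis would give a limit at the endpoint. The continuation could then be prolonged, which is a contradiction.

The continuation is therefore global, and $x_2\to0$ by hypothesis. Since $\dot z=-a\tanh z+x_2/a$, we get $z\to0$ and hence $x_3\to0$.

*Step 2: the feedback vanishes on every motion that the uncertainty can repeat.* Let $S>0$ and $d^*\in M_D$. Let $\zeta$ solve

$$\dot\zeta(t)=a\,d_1^*(t)+c_r\,d_2^*(t)\,\zeta(t-r),\qquad \zeta=0\text{ on }[-r,0].\tag{5.2}$$

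Alternate the resets of Step 1 with applications of $d^*$ on intervals of length $S$. This gives one signal $d$, one solution, and multiples $t_j$ of the period with $t_{j+1}>t_j+S$, such that

$$|x_3|\le1/j\ \text{ on }[t_j-r,t_j],\qquad d(t_j+t)=d^*(t)\ \text{ for }t\in[0,S].$$

By hypothesis $x_2\to0$ along this solution. Hence

$$\Omega_j(t):=\int_{t_j}^{t_j+t}(1+x_3^2)u\,d\tau=\frac1a\Big(x_2(t_j+t)-x_2(t_j)+\int_{t_j}^{t_j+t}x_2\,d\tau\Big)$$

tends to zero uniformly on $[0,S]$. The function $x_3(t_j+\cdot)$ satisfies the integrated form of the equation in (5.2), with the additional term $\Omega_j$ and with initial data of size at most $1/j$. By Gronwall's inequality it converges to $\zeta$ uniformly on $[-r,S]$.

Continuity and periodicity of $k$ now allow us to pass to the limit in the definition of $\Omega_j$:

$$\int_0^t(1+\zeta^2(\tau))\,k\big(\tau,(a,0,T_r(\tau)\zeta)\big)\,d\tau=0,\qquad t\in[0,S].$$

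The integrand is continuous, so $k(S,(a,0,T_r(S)\zeta))=0$.

*Step 3: these histories are dense.* If $r=0$, every value of $\zeta$ is reached by using $d_1^*$ alone. Suppose that $r>0$. Let $\psi$ be of class $C^1$ and constant on $[-\eta,0]$ for some $\eta\in(0,r)$. Such functions are dense. Put $\psi_0=\psi(-r)$, and choose $M>0$ so large that

$$c_r(\psi_0+Mr)\ge M,\qquad c_r(\psi_0+M\eta)>\max|\dot\psi| .$$

Using $d_1^*$ alone, bring $\zeta$ to $\psi_0+Mr$ and hold it there for time $r$. By the first inequality, $d_2^*$ can then impose $\dot\zeta=-M$ for time $r$, which brings $\zeta$ to $\psi_0$.

During the next $r-\eta$ time units, the delayed value is at least $\psi_0+M\eta$. By the second inequality, $d_2^*$ can make $\zeta$ follow $\psi$ during that time. Setting $d^*=0$ for the last $\eta$ time units gives $T_r(S)\zeta=\psi$.

An initial interval with $d^*=0$ lets us give $S$ any phase modulo the period. By Step 2 and continuity, $k(t,(a,0,\psi))=0$ for all $t$ and all continuous $\psi$. It remains to let $a\to0$. ◁

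Theorem 5.1 does not exclude discontinuous, dynamic or non-periodic time-varying controllers. Its proof also uses exact convergence of the output. The next theorem shows that this use is essential.

**Theorem 5.2:** *Consider (1.1) under (A1) and (A2). Suppose that a feedback $k_0$ with memory $s\geq r$ makes the closed loop with $v=0$ URGAOS. Then for every $\varepsilon>0$ there is a feedback with the same memory $s$ for which the closed loop is RFC from $v$ and, for some $\sigma\in KL$ and $\gamma\in K_\infty$,*

$$\|Y(t)\|_{\mathcal Y}\le\max\{\varepsilon,\ \sigma(\|x_0\|_s,t),\ \gamma(\|v\|_{[0,t]})\},\qquad t\ge0.\tag{5.3}$$

**Proof:** Defects are taken with respect to $F=f+gk_0$. Lemma 3.3 with $J=\|H\|_{\mathcal Y}$ gives LB maps $V$ and $p_V$ such that

$$a_1(\|H(\phi)\|_{\mathcal Y})\le V(\phi)\le a_2(\|\phi\|_s),\qquad \dot V\le-2V+p_V^\top e,\qquad p_V(0)=0.$$

*Step 1: a growth functional.* By RFC, solutions of (2.2) satisfy $\|x_t\|_s\le\mu(t+\|x_0\|_s)$ for some continuous piecewise linear $\mu$ with slopes at least $1$. Let $\alpha=\frac12\mu^{-1}$ on $[\mu(0),\infty)$ and $\alpha=0$ below $\mu(0)$. Define

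$$W_0(\phi)=\sup\{\alpha(\|x_t\|_s)-t:\ t\ge0,\ d\in M_D,\ x_0=\phi\}.$$

Times $t>\|\phi\|_s$ give negative values and can be ignored. Thus $W_0$ is LB, by RFC and Gronwall's inequality. Also $W_0(\phi)\ge\alpha(\|\phi\|_s)$, and $W_0(x_t)\le W_0(x_0)+t$ along solutions of (2.2).

Apply Proposition 2.5 to $W_0$ with $\ell=\delta=1$, and call the resulting functional $W_1$. Fix a smooth function $\chi$ such that

$$\chi=0\text{ on }(-\infty,-1],\qquad 0\le\chi'\le1,\qquad \chi(y)\ge[y]_+ .\tag{5.4}$$

Then $W=\chi(W_1-W_1(0)-1)$ is nonnegative and LB, and its sublevel sets are bounded. It satisfies $\dot W\le2+p_W^\top e$ for an LB map $p_W$ with $p_W(0)=0$.

*Step 2: the feedback.* Put $b_V=g^\top p_V$, $b_W=g^\top p_W$, $c=a_1(\varepsilon)$ and $A=3/c$. Let $\beta(w)=\sup\{|b_W(\phi)|:W(\phi)\le w\}$, which is finite and non-decreasing. Choose a smooth $\vartheta:\mathbb R^+\to(0,1]$ such that

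$$|\vartheta'|\le\tfrac13,\qquad \vartheta(w)\big(2\sqrt{w+4}\,\beta(w)+1\big)^2\le4c.\tag{5.5}$$

Define

$$\Phi(y,w)=w+Ay+\vartheta(w)(1+\tanh\xi),\qquad \xi=\frac{y-c}{\vartheta^2(w)} .$$

Using $\cosh^2\xi\ge2|\xi|$, we find

$$\Phi_y=A+\frac1{\vartheta\cosh^2\xi}\ge A,\qquad \Phi_w=1+\vartheta'\Big(1+\tanh\xi-\frac{2\xi}{\cosh^2\xi}\Big)\in[0,2].$$

Let $Q=\Phi(V,W)$, so that $Q>W+AV$. With the partial derivatives evaluated at $(V,W)$, set

$$k=k_0-Q\,(\Phi_y\,b_V+\Phi_w\,b_W).$$

This is a feedback with memory $s$.

*Step 3: estimates.* By Lemma 2.3 we may take $x_0$ Lipschitz. Fix $t$ in the interval of existence and put $\bar v=\|v\|_{[0,t]}$. The defect is $e=g(k-k_0+v)$. Completing squares, we obtain almost everywhere on the part of $[0,t]$ where $Q\ge\bar v^2$:

$$\dot Q\le4-2AV+\frac{|v|^2}{4Q}\le5-2AV,\tag{5.6}$$

$$\dot V\le-2V+\frac{(2Q|b_W|+|v|)^2}{4Q\Phi_y}\le-2V+\frac{(2\sqrt Q\,|b_W|+1)^2}{4\Phi_y}=:\omega .\tag{5.7}$$

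Inequality (5.6) gives $W(x_t)\le\max\{Q(x_0),\bar v^2\}+5t$. This proves RFC from $v$.

The functional $\omega$ is continuous. Where $V=c$ we have $Q\le W+4$ and $\Phi_y\ge1/\vartheta(W)$, so $\omega\le-c$ there by (5.5).

Let $O=\{\phi:V(\phi)>c,\ Q(\phi)>\bar v^2\}$. In this open set, (5.6) gives $\dot Q\le-1$. We claim that the solution cannot enter $O$ from outside during $[0,t]$. Otherwise $x_{t_1}\notin O$ and $x_\tau\in O$ on some interval $(t_1,t_2]$. Since $Q$ decreases on this interval, $Q(x_{t_1})>\bar v^2$, and hence $V(x_{t_1})=c$. By (5.7), $V$ then decreases just after $t_1$. This contradicts $V>c$.

Consequently either $x_t\notin O$, or the solution lies in $O$ throughout $[0,t]$. In the first case, $V(x_t)\le\max\{c,\bar v^2/A\}$.

In the second case, $AV(x_t)\le Q(x_0)-t$ and $\|x_0\|_s>a_2^{-1}(c)$. For such initial states, $Q(x_0)\le a_3(\|x_0\|_s)$ with a fixed $a_3\in K_\infty$. Finally, $[y-t]_+\le y^2/(y+t)$, and the right-hand side, extended by zero at the origin, is of class $KL$. This proves (5.3) with $\gamma(y)=a_1^{-1}(y^2/A)$. ◁

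## 6. Conclusions

For autonomous control-affine RFDEs with LB data and no input delay, uniform output stabilizability and uniform input-to-output stabilizability are equivalent in the class of LB feedbacks with finite memory. The redesign needs an arbitrarily small extension of the memory, and for every delay there are plants for which some extension is necessary. No extension is needed if the output bounds the state, or if an arbitrarily small offset is accepted.

The general theorems assert existence. Their functionals are defined through suprema over solutions, and they give no bound on the control effort. We have not treated the time-varying, one-sided Lipschitz systems allowed in [7]. We also leave open whether additional memory can be necessary when the nominal solutions are uniformly bounded on bounded sets of initial data.

## Appendix

**Proof of Proposition 2.5:** We first construct $U$ and $p$ on a ball $B_R$, and then join the constructions for different balls. On a ball, we allow the integral of the defect to vary in a small subset of $\mathbb R^n$ and mollify with respect to this finite-dimensional variable.

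*Step 1: a value function.* Fix $R,\delta>0$. Let $M\ge1$ bound $|F|$ on $B_{R+2}\times D$, and let $L$ be a common Lipschitz constant of $F$, $V$ and $\ell$ on $B_{R+2}$. Put $T=1/M$ and $\Lambda=2Le^L$. Choose $\epsilon\in(0,1/2]$ with $4\Lambda\epsilon\le\delta T$.

Let $\mathcal N$ be the set of continuous maps $\nu:[0,T]\to\mathbb R^n$ with $|\nu|\le\epsilon$. For $\phi\in B_R$, $\nu\in\mathcal N$ and $d\in M_D$, consider

$$z_0=\phi,\qquad z(t)=\phi(0)+\nu(t)-\nu(0)+\int_0^tF(z_\tau,d(\tau))\,d\tau .\tag{A.1}$$

Since $2\epsilon+MT\le2$, Picard iteration gives a unique solution on $[0,T]$, with $z_t\in B_{R+2}$. Define

$$P(t,\phi,\nu,d)=V(z_t)-\int_0^t(\ell(z_\tau)+\delta)\,d\tau .$$

Gronwall's inequality gives

$$|P(t,\phi,\nu,d)-P(t,\bar\phi,\bar\nu,d)|\le\Lambda\big(\|\phi-\bar\phi\|_s+2\max|\nu-\bar\nu|\big).\tag{A.2}$$

For $\nu=0$, the function $z$ solves (2.2). Hence (2.5) and (A.2) imply

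$$P(t,\phi,\nu,d)\le V(\phi)+2\Lambda\epsilon-\delta t\le V(\phi)+\delta(T/2-t).\tag{A.3}$$

For $|\xi|\le\epsilon$ and $\phi\in B_R$, set

$$\Gamma(\xi,\phi)=\sup\{P(t,\phi,\nu,d):\ t\in[0,T],\ \nu\in\mathcal N,\ \nu(0)=\xi,\ d\in M_D\}.$$

At $t=0$ we have $P=V(\phi)$. Therefore (A.3) shows that $V(\phi)\le\Gamma(\xi,\phi)\le V(\phi)+\delta$. It also shows that the supremum is unchanged if $t$ is restricted to $[0,T/2]$.

By (A.2), $\Gamma$ is Lipschitz in $\phi$, uniformly in $\xi$. It is also Lipschitz in $\xi$. Indeed, if $\nu(0)=\xi$, project $\nu+\bar\xi-\xi$ onto the closed ball of radius $\epsilon$. The resulting element of $\mathcal N$ starts at $\bar\xi$ and differs from $\nu$ by at most $|\bar\xi-\xi|$.

*Step 2: mollification.* Let $\varrho\ge0$ be a smooth function on $\mathbb R^n$ with integral $1$ and support in $\{|\xi|\le\epsilon/2\}$. Define on $B_R$

$$U(\phi)=\int\Gamma(\xi,\phi)\varrho(\xi)\,d\xi,\qquad p(\phi)=\int\Gamma(\xi,\phi)\nabla\varrho(\xi)\,d\xi .$$

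Both maps are Lipschitz, and $V\le U\le V+\delta$.

Consider a path and a time $t$, before its final time, with $\|x_t\|_s<R$. Put $E(\tau)=\int_t^{t+\tau}e$. Take $\tau\in(0,T/2]$ so small that $|E|\le\epsilon/4$ on $[0,\tau]$ and $x_{t+\tau}\in B_R$.

For $|\xi|\le3\epsilon/4$, the function $x(t+\cdot)$ solves (A.1) on $[0,\tau]$, with $\phi=x_t$, $\nu=\xi+E$ and the shifted signal $d$. Append to $\nu$ any element of $\mathcal N$ that starts at $\xi+E(\tau)$, and append to $d$ any element of $M_D$. The concatenated solution again satisfies (A.1). Only continuations of duration at most $T/2$ are needed to compute $\Gamma$, so the total duration is at most $T$. Taking the supremum over these continuations gives

$$\Gamma(\xi+E(\tau),x_{t+\tau})\le\Gamma(\xi,x_t)+\int_t^{t+\tau}(\ell(x_\theta)+\delta)\,d\theta .$$

Multiply by $\varrho(\xi+E(\tau))$, which vanishes for $|\xi|>3\epsilon/4$, and integrate in $\xi$. On the left we obtain $U(x_{t+\tau})$. On the right we expand $\varrho$ by Taylor's formula. This yields

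$$U(x_{t+\tau})\le U(x_t)+p(x_t)^\top E(\tau)+O(|E(\tau)|^2)+\int_t^{t+\tau}(\ell(x_\theta)+\delta)\,d\theta .$$

The defect is essentially bounded, so $E(\tau)=O(\tau)$. Divide by $\tau$ and let $\tau\to0^+$. We obtain the differential inequality in (2.6) for almost all $t$ with $\|x_t\|_s<R$.

*Step 3: a substitute for the norm.* Let $\chi$ satisfy (5.4), and put $w(y)=1+\sqrt{1+|y|^2}$ for $y\in\mathbb R^n$. Define

$$N(\phi)=w(\phi(0))+\chi\big(\|\phi\|_s-w(\phi(0))\big),$$

$$p_N(\phi)=\Big(1-\chi'\big(\|\phi\|_s-w(\phi(0))\big)\Big)\nabla w(\phi(0)).$$

These maps are LB. They satisfy $N(\phi)\ge\max\{2,\|\phi\|_s\}$ and $|p_N|\le1$. Along a path, almost everywhere,

$$\dot N=p_N^\top\dot x+\chi'\,\frac d{dt}\|x_t\|_s .$$

The factor $\chi'$ can be positive only if $\|x_t\|_s>|x(t)|$. In that case $\|x_{t+\tau}\|_s\le\|x_t\|_s$ for small $\tau>0$. The last term is therefore nonpositive, and

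$$\dot N\le|F(x_t,d(t))|+p_N^\top e .\tag{A.4}$$

*Step 4: joining the pieces.* Fix a smooth non-decreasing function $\psi$ with $\psi=0$ on $(-\infty,1/3]$ and $\psi=1$ on $[2/3,\infty)$. Let $m_j$ bound $|F|$ on $B_{j+2}\times D$. Choose a decreasing sequence $\delta_j>0$, $j\ge1$, such that

$$\sum_j\delta_j\le\delta,\qquad \delta_j\,(1+2m_j\max\psi')\le\delta .$$

Apply Steps 1 and 2 on $B_{j+2}$ with accuracy $\delta_j$, and add the constant $o_j=\sum_{i<j}\delta_i$ to the functional. This gives maps $U_j$ and $p_j$ with $V+o_j\le U_j\le V+o_{j+1}$. In particular,

$$0\le U_{j+1}-U_j\le2\delta_j\quad\text{on }B_{j+2}.\tag{A.5}$$

The open sets $O_j=\{j-\frac13<N<j+\frac43\}$ cover $C_s$, and $O_j$ lies in the interior of $B_{j+2}$. On $O_j$, with $\psi$ and $\psi'$ evaluated at $N-j$, define

$$U=(1-\psi)U_j+\psi U_{j+1},\qquad p=(1-\psi)p_j+\psi p_{j+1}+\psi'\,(U_{j+1}-U_j)\,p_N .$$

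On $O_j\cap O_{j+1}$ both definitions give $(U_{j+1},p_{j+1})$, and there are no other overlaps. Each ball is convex and meets finitely many $O_j$, so $U$ and $p$ are LB. Clearly $V\le U\le V+\delta$.

When $U$ is differentiated along a path, the coefficient of $\dot N$ is $\psi'(U_{j+1}-U_j)$. It is nonnegative by (A.5), so the one-sided bound (A.4) suffices. Almost everywhere on the set of times with $x_t\in O_j$,

$$\dot U\le\ell+\delta_j+2\delta_jm_j\max\psi'+p^\top e\le\ell+\delta+p^\top e .$$

This establishes (2.6). ◁

**Proof of Lemma 3.3:** For each integer $q\ge1$, define

$$V_q(\phi)=\sup\{e^t\,[J(x_t)-1/q]_+:\ t\ge0,\ d\in M_D,\ x_0=\phi\},$$

where $x$ solves (2.2). On each ball, uniform convergence restricts the supremum to a bounded time interval. By RFC and Gronwall's inequality, $V_q$ is finite and LB. Moreover, $V_q(0)=0$ and $V_q\ge J-1/q$.

Concatenation of the signals $d$ shows that $e^tV_q(x_t)$ is non-increasing along solutions. This function is also continuous, so (2.5) holds for $V_q$ with $\ell=-V_q$. Proposition 2.5 with $\delta=1/q$ gives LB maps $U_q$ and $p_q$ such that

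$$V_q\le U_q\le V_q+1/q,\qquad \dot U_q\le-(U_q-2/q)+p_q^\top e .$$

Put $\Psi_q=[U_q-2/q]_+^2$ and $P_q=2[U_q-2/q]_+\,p_q$. These maps are LB and vanish at $0$. They satisfy

$$\Psi_q\ge[J-3/q]_+^2,\qquad \dot\Psi_q\le-2\Psi_q+P_q^\top e .\tag{A.6}$$

Let $L_q$ be a common Lipschitz constant of $\Psi_q$ and $P_q$ on $B_q$, and let $w_q=2^{-q}/(1+L_q)$. Define

$$U=\sum_qw_q\Psi_q,\qquad p=\sum_qw_qP_q,\qquad a_1(y)=\sum_qw_q[y-3/q]_+^2 .$$

On $B_R$, the terms of the first two series with $q\ge R$ have Lipschitz constants at most $2^{-q}$ and vanish at $0$. Hence these series converge uniformly on balls, and their sums are LB and vanish at $0$. In particular, $U(\phi)\le a_2(\|\phi\|_s)$ for some $a_2\in K_\infty$.

The function $a_1$ is of class $K_\infty$, and $U\ge a_1(J)$ by (A.6). Finally, integrate the differential inequalities in (A.6) over an arbitrary subinterval of a path, sum them with the weights $w_q$, and differentiate. The result is (3.3). ◁

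**Proof of Theorem 3.2:**

(a) ⇒ (b): Fix $h>0$ and regard (2.2) as a system on $C_{s+h}$. Choose $G$ by Lemma 3.1(i). Then $J=\|H\|_{\mathcal Y}+G$ satisfies the assumptions of Lemma 3.3 on $C_{s+h}$, and that lemma gives (3.2) and (3.3).

(b) ⇒ (c): This is immediate.

(c) ⇒ (a): A solution with Lipschitz initial data is a path with $e=0$. By (3.2) and (3.3), on its interval of existence,

$$\|Y(t)\|_{\mathcal Y}+G(x_t)\le a_1^{-1}\big(e^{-2t}a_2(\|x_0\|_{s+h})\big).$$

Lemma 3.1(ii) gives global existence and the bounds required for RFC. Lemma 2.3 extends these bounds and the output estimate to all initial data.

For the last assertion, apply Lemma 3.3 on $C_s$ with $J=\|H\|_{\mathcal Y}$. In the converse direction, (A3) bounds the state and takes the place of Lemma 3.1(ii). ◁

**Proof of Theorem 4.1:** The implications (c) ⇒ (b) ⇒ (a) follow from the definitions. We prove (a) ⇒ (c), together with i) and ii).

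Let $k_0$ have memory $s$, and fix $h>0$, $\varepsilon>0$ and $\bar\gamma\in K_\infty$. Apply Theorem 3.2 to $F=f+gk_0$. Choose a positive, non-decreasing, locally Lipschitz function $\lambda$ on $\mathbb R^+$ such that $\eta(w):=2\sqrt{w\lambda(w)}$ satisfies

$$\eta(a_1(y))\ge\bar\gamma^{-1}(y)\quad\text{for all }y\ge\varepsilon .\tag{A.7}$$

This is possible because (A.7) imposes a continuous lower bound on $\lambda$ over $[a_1(\varepsilon),\infty)$ and no other restriction. We have $\eta\in K_\infty$. Put $\gamma=a_1^{-1}\circ\eta^{-1}$. Applying (A.7) at the point $\max\{\varepsilon,\bar\gamma(y)\}$ shows that $\gamma(y)\le\max\{\varepsilon,\bar\gamma(y)\}$ for all $y\geq0$.

The map (4.1) is LB on $C_{s+h}$ and vanishes at $0$. Consider a closed-loop solution with Lipschitz initial data, and write $b=g^\top p$. Its defect with respect to $F$ is $e=g(-\lambda(U)b+v)$. By (3.3), almost everywhere,

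$$\dot U\le-2U-\lambda(U)|b|^2+b^\top v\le-2U+\frac{|v|^2}{4\lambda(U)} .$$

Thus $\dot U\le-U$ whenever $U\ge\eta^{-1}(|v|)$. It follows that

$$U(x_t)\le\max\{e^{-t}U(x_0),\ \eta^{-1}(\|v\|_{[0,t]})\}.$$

By (3.2), on the interval of existence,

$$\|Y(t)\|_{\mathcal Y}+G(x_t)\le\max\Big\{a_1^{-1}\big(e^{-t}a_2(\|x_0\|_{s+h})\big),\ \gamma(\|v\|_{[0,t]})\Big\}.\tag{A.8}$$

If $\|x_0\|_{s+h}\le R$ and $|v|\le R$, then (A.8) bounds $G(x_t)$ by a constant that depends only on $R$. Lemma 3.1(ii) gives global existence and the bounds required for RFC from $v$. Estimate (2.3) also follows from (A.8). Lemma 2.3 extends both conclusions to all initial data, which proves (c) and i).

Under (A3), use the functional on $C_s$ given by the last assertion of Theorem 3.2. The same computation gives (A.8) with $h=0$ and $G=0$. Hypothesis (A3) then bounds the state, which proves ii). ◁
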